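# Limits of the Consistency Hypothesis for SLP and SQP Trust-Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust-region algorithms for equality constrained minimization of the kind proposed by El Hallabi (1994), who assumes that the linearized constraints are consistent rather than regular. The norms are arbitrary, the subproblems are solved exactly, and the penalty parameter is nondecreasing. We first construct a polynomial problem with three variables and two constraints whose linearizations are consistent everywhere and regular except at one point. From an open set of starting points, SQP with the identity as model Hessian accepts every step and approaches a two-cycle. One point of the cycle is feasible and regular, but is not a Karush-Kuhn-Tucker (KKT) point. We then assume that the linearized constraints have a solution of length $O(\|h(x)\|^\gamma)$, where $h$ is the constraint function. With Lipschitz derivatives and uniform bounds along the iterates, the worst-case number of iterations needed to reach an $\varepsilon$-KKT point has exact order $\varepsilon^{-2\gamma/(2\gamma-1)}$ for $1/2<\gamma\le1$. For $\gamma\le1/2$ there is no uniform bound. The lower bounds use four variables and hold for every uniformly bounded choice of model Hessians, including the SLP choice.

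**Key Words:** SLP, SQP, Trust-Region, Consistency, Penalty Parameter, Cycling, Worst-Case Complexity.

**AMS subject classifications.** 65K05, 90C55, 90C60

## 1. Introduction.

We are interested in the problem

$$(EQCP)\quad\equiv\quad\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& h(x)=0,\end{cases}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, $m<n$. A point $x$ is *regular* if the $n\times m$ matrix $\nabla h(x)$ has rank $m$.

Vardi (1985)[16] computes trial steps from the relaxed subproblem

$$(RTRQP)\quad\equiv\quad\begin{cases}\text{minimize}& q(s)=\nabla f(x_k)^Ts+\frac12s^TB_ks\\ \text{subject to}& \alpha h(x_k)+\nabla h(x_k)^Ts=0,\\ &\|s\|_p\le\delta,\end{cases}$$

with $p=2$ and $0<\alpha\le1$. El Hallabi (1994)[7] admits other norms, so that a polyhedral norm and $B_k=0$ give an SLP method. His Theorem 5.3 proposes two advances on the earlier theory. It asserts that *every* accumulation point is a KKT point, and it replaces regularity by consistency of the systems $h(x_k)+\nabla h(x_k)^Ts=0$.

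That theorem cannot hold as stated. The problem of minimizing $\xi+y^2/2$ subject to $\xi^2=0$ has consistent linearizations everywhere and no KKT point, although the iterates from $(1,0)$, with $p=2$ and $B_k=I$, are bounded. (Lemma 5.1 of [7] concerns a QR pivot at an estimated rank, which need not bound the positive singular values from below.) However, this example shows only that multipliers may fail to exist. It leaves two natural questions open.

i) Is every *regular* accumulation point a KKT point?

ii) How many iterations are needed to find an *approximate* KKT point, with multipliers of any size?

The first question is also left open by later theories for degenerate constraints, such as those of Burke, Curtis, Wang, and Wang (2020)[3], Facchinei, Kungurtsev, Lampariello, and Scutari (2021)[8], and Oztoprak and Byrd (2026)[14]. They obtain stationarity of all accumulation points when the penalty parameter settles, or when a constraint qualification holds at all of them. Otherwise they exhibit some accumulation point that is stationary in a generalized sense.

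Several failures of Newton-type methods are known. The cycles of Chamberlain (1979)[5] involve penalty weights that may decrease. The iterates of Wächter and Biegler (2000)[17] remain infeasible. Andreani, Martínez, Santos, and Svaiter (2014)[1] show that the KKT residual need not tend to zero when multipliers do not exist.

For the second question, Curtis, O'Neill, and Robinson (2024)[6] prove an $O(\varepsilon^{-2})$ bound for a deterministic SQP method under uniform regularity. Bounds without regularity are given in [8], in Goyens and Grapiglia (2026)[9], and in O'Neill and Tang (2026)[13], for other algorithms. We know of no bound, upper or lower, in terms of the degree of consistency.

We measure consistency and stationarity by

$$d(x)=\min\{\|s\|_p \mid h(x)+\nabla h(x)^Ts=0\},\qquad \chi(x)=\min_\lambda\|\nabla f(x)+\nabla h(x)\lambda\|_2 .$$

We call $x$ an *$\varepsilon$-KKT point* if $\chi(x)\le\varepsilon$ and $\|h(x)\|\le\varepsilon$. Consistency means that $d(x)$ is finite, whereas uniform regularity gives $d(x)=O(\|h(x)\|)$. We answer both questions on the intermediate scale $d(x)=O(\|h(x)\|^\gamma)$, $0\le\gamma\le1$.

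In Section 2, we state the algorithm, with exact subproblem solutions. In Section 3, we answer the first question negatively for $\gamma=0$, by a polynomial example with $B_k=I$. In Section 4, we answer it positively for $\gamma>0$, when the iterates and the matrices $B_k$ are bounded. This shows that the example has the smallest possible dimensions. In Section 5, assuming Lipschitz derivatives and bounds along the iterates, we prove matching upper and lower complexity bounds for $\gamma>1/2$, and show that no uniform bound exists for $\gamma\le1/2$. Section 6 discusses the scope of the results.

## 2. The Trust-Region Algorithm.

Fix a norm $\|\ \|_p$ on $\mathbb R^n$, not necessarily an $\ell_p$-norm, and a norm $\|\ \|$ on $\mathbb R^m$. Write $t_k=\|h(x_k)\|$ and $d_k=d(x_k)$.

**Definition of the algorithm.** Let

$$0<c_1<1,\quad 0<c_3<c_4<1<c_5,\quad 0<\tau<1,\quad \rho>0,\quad 0<\Delta_{min}\le\Delta_0,$$

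and set $\mu_{-1}=\rho$. Iteration $k\ge0$ is as follows.

STEP 1. Choose a symmetric matrix $B_k$ and set $\delta=\Delta_k$.

STEP 2. Set $\alpha=\min(1,\tau\delta/d_k)$, with $\alpha=1$ if $d_k=0$. Let $s$ be a global solution of (RTRQP).

STEP 3. Set $\bar\mu=2\max(0,q(s))/(\alpha t_k)$, with $\bar\mu=0$ if $t_k=0$. Set $\mu=\mu_{k-1}$ if $\mu_{k-1}\ge\bar\mu+\rho$, and $\mu=\bar\mu+2\rho$ otherwise.

STEP 4. Compute

$$Pred=q(s)-\mu\alpha t_k,\qquad Ared=f(x_k+s)-f(x_k)+\mu\big(\|h(x_k+s)\|-t_k\big).$$

If $Ared>c_1Pred$, choose a new $\delta\in[c_3\|s\|_p,\,c_4\|s\|_p]$ and go to STEP 2.

STEP 5. Denote the current values by $s_k,\delta_k,\mu_k,Pred_k,Ared_k$. Set $x_{k+1}=x_k+s_k$ and choose $\Delta_{min}\le\Delta_{k+1}\le\max(\Delta_k,c_5\|s_k\|_p)$.

REMARK 2.1. The penalty rule is that of [7] with $k_{max}=0$, the case analyzed there, and STEP 5 includes the radius rule of [7]. In STEP 2 we use the exact distance $d_k$. The rule of [7] is $\alpha=\min(1,\tau\delta\omega_k/\|h(x_k)\|_2)$, where the estimates $\omega_k$ are bounded away from zero by construction. Our examples apply to that rule too; see Remarks 3.1 and 5.1.

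The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Unless we say otherwise, they depend only on the norms, the constants of the algorithm, and the constants in the hypotheses.

LEMMA 2.1. *Every trial step satisfies*

$$-Pred\ge\max\big(|q(s)|,\tfrac12\mu\alpha t_k\big).\tag{2.1}$$

*If $\|\nabla f(x_k)\|_2$, $\|B_k\|_2$ and $d_k$ are at most $M$, then for $0\le\varepsilon\le\chi(x_k)$ we also have*

$$q(s)\le C_0\alpha d_k-c_0\,\varepsilon\min(\delta,\varepsilon),\tag{2.2}$$

$$\|s\|_p\ge c\min(\delta,\varepsilon).\tag{2.3}$$

*The constant in (2.3) depends only on the norm and the bound for $B_k$.*

*Proof.* If $q(s)\le0$, then (2.1) is immediate. If $q(s)>0$, then $t_k>0$, since otherwise the zero step would be feasible. STEP 3 then gives $\mu\alpha t_k\ge2q(s)$, and (2.1) follows.

Let $v$ attain the minimum that defines $d_k$. Then $\|\alpha v\|_p\le\tau\delta$, and comparison with $\alpha v$ proves (2.2) for $\varepsilon=0$. For $\varepsilon>0$, choose $e$ with $\|e\|_2=1$, $\nabla h(x_k)^Te=0$ and $\nabla f(x_k)^Te=-\chi(x_k)$. For $0\le r\le(1-\tau)\delta/\|e\|_p$, the step $\alpha v+re$ is feasible, and

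$$q(\alpha v+re)\le C\alpha d_k-\varepsilon r+Mr^2 .$$

Taking $r$ to be a small multiple of $\min(\delta,\varepsilon)$ gives (2.2).

If $\|s\|_p<\delta$, then $\nabla f(x_k)+B_ks$ lies in the range of $\nabla h(x_k)$. Hence $\chi(x_k)\le\|B_k\|_2\|s\|_2$, which gives (2.3). □

## 3. A Regular Accumulation Point That Is Not Stationary.

In this section we show that a single nonregular point can destroy stationarity at a distant regular point.

THEOREM 3.1. *Fix the constants of the algorithm and norms on $\mathbb R^3$ and $\mathbb R^2$. There exist a strongly convex quadratic $f$, a polynomial map $h:\mathbb R^3\to\mathbb R^2$, and a nonempty open set $U$ with the following properties.*

*i) The feasible set is a line through the origin. Every point of $\mathbb R^3$ other than the origin is regular, and $d$ is bounded on bounded sets. The problem has exactly one KKT point, which is regular.*

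*ii) If $x_0\in U$ and $B_k=I$ for all $k$, then every iteration accepts its first trial step, with $\alpha=1$.*

*iii) The even iterates converge to the origin, and the odd iterates converge to a regular feasible point. Neither limit is a KKT point.*

In particular, the second limit is not even a Fritz John point.

Write $x=(\xi,y,z)$ and set

$$\kappa=\frac{1-c_1}{5},\qquad \nu=\frac{\kappa^2}{4},\qquad g(\xi)=1+\kappa\xi(\xi-1)>0 .$$

Up to a scaling, the problem is

$$\begin{aligned}f(x)&=\tfrac12\big[(1+\nu)\xi^2+y^2+z^2\big]-\nu\xi,\\ h_1(x)&=g(\xi)\,y,\\ h_2(x)&=z(\xi^4+z^4)+(1+\xi)\,h_1(x)^2 .\end{aligned}\tag{3.1}$$

Let $S(x)=x+s$, where $s$ minimizes $\nabla f(x)^Ts+\frac12\|s\|_2^2$ subject to $h(x)+\nabla h(x)^Ts=0$. We need two lemmas, which we prove after the theorem.

LEMMA 3.1. *Problem (3.1) has property i).*

LEMMA 3.2. *As $y\downarrow0$, uniformly for $|\xi|<y$ and $|z|<y$,*

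$$S(x)=(1+2\xi,\ \kappa y,\ 0)+O(y^2),\qquad S(S(x))=(-2\nu\xi,\ \kappa^2y,\ 0)+O(y^2).\tag{3.2}$$

*Proof of Theorem 3.1.* Let $U=\{x\mid |\xi|<y,\ |z|<y,\ y<\bar y\}$, with $\bar y>0$ small. Since $2\nu=\kappa^2/2$, Lemma 3.2 shows that $S\circ S$ maps $U$ into itself and at least halves $y$. Hence the sequence $x_{k+1}=S(x_k)$, $x_0\in U$, satisfies $x_{2k}\to0$ and $x_{2k+1}\to(1,0,0)$. At these limits $\partial f/\partial\xi$ equals $-\nu$ and $1$, respectively, while $\partial h/\partial\xi=0$. So neither limit is a KKT point.

We now verify that these steps pass the test in STEP 4 with $\alpha=1$. By (3.2), the values of $h$ at $x$, $S(x)$ and $S(S(x))$ are $(y,0)$, $(\kappa y,0)$ and $(\kappa^2y,0)$, up to $O(y^2)$. Therefore, for small $\bar y$,

$$t_{k+1}\le2\kappa t_k .\tag{3.3}$$

The two steps are $(\pm1,0,0)+O(y)$, and their model values are $\frac12-\nu+O(y)$ and $-\frac12+O(y)$. Consequently

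$$f(x_{k+1})-f(x_k)-q(s_k)=\tfrac12\nu+O(y)\le\kappa|q(s_k)| .\tag{3.4}$$

From (2.1), (3.3) and (3.4), we obtain

$$Ared-Pred\le\kappa|q(s_k)|+2\kappa\mu t_k\le5\kappa|Pred|=(1-c_1)|Pred|,$$

so the test is passed.

It remains to make the trust region inactive. Replace $f$, $h$ and $U$ by $R^2f(x/R)$, $h(x/R)$ and $RU$. This multiplies the iterates by $R$ and preserves property i), inequality (3.3), and the bound by $\kappa|q(s_k)|$ in (3.4). For small $R>0$ we have $d_k\le\|s_k\|_p\le\tau\Delta_{min}$ for every $k$. Hence the first trial has $\alpha=1$, and $s_k$ is the unique solution of (RTRQP). □

*Proof of Lemma 3.1.* The feasible set is the $\xi$-axis. Put $u=h_1(x)$, $a=4\xi^3z+u^2$ and $b=\xi^4+5z^4$. Then

$$\nabla h_1=(g'y,\ g,\ 0),\qquad \nabla h_2-2(1+\xi)u\nabla h_1=(a,\ 0,\ b).$$

These vectors are independent unless $a=b=0$, which happens only at the origin. It follows that the only KKT point is $(\nu/(1+\nu),0,0)$.

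Put $\beta=g'(\xi)y/g(\xi)$. For $s=(\sigma,s_y,s_z)$, the linearized constraints are equivalent to

$$y+s_y=-\beta\sigma,\qquad a\sigma+bs_z=(1+\xi)u^2-z(\xi^4+z^4).\tag{3.5}$$

Since $|4\xi^3z|\le3\xi^4+z^4\le3b$, we have $u^2\le|a|+3b$. Thus the right-hand side of the second equation is at most $|1+\xi|(|a|+3b)+|z|b$ in absolute value. Its least-norm solution $(\sigma,s_z)$ is therefore bounded on bounded sets, and so is the corresponding $s_y$. □

*Proof of Lemma 3.2.* Put $\zeta=\nu(1-\xi)-\xi$ and $r=(1+\xi)u^2+4z^5$. Then $x-\nabla f(x)=(\xi+\zeta,0,0)$. By (3.5), we have $S(x)=(\xi+\sigma,-\beta\sigma,z^+)$, where $(\sigma,z^+)$ minimizes $(\sigma-\zeta)^2+\beta^2\sigma^2+(z^+)^2$ subject to $a\sigma+bz^+=r$. For $x\ne0$ this gives

$$\sigma=\frac{ar+b^2\zeta}{a^2+(1+\beta^2)b^2},\qquad z^+=\frac{b\,[(1+\beta^2)r-a\zeta]}{a^2+(1+\beta^2)b^2}.\tag{3.6}$$

If $|\xi|<y$ and $|z|<y$, then $u=y+O(y^2)$ and

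$$a=u^2(1+O(y^2)),\quad b=O(y^4),\quad r=u^2(1+\xi+O(y^3)),\quad\beta=-\kappa y+O(y^2).$$

So (3.6) gives $\sigma=1+\xi+O(y^2)$ and $z^+=O(y^2)$. This is the first formula in (3.2).

At the point $S(x)$, the same quantities, expressed in terms of the original $y$, satisfy

$$a=O(y^2),\quad b=1+O(y),\quad r=O(y^2),\quad \beta=\kappa^2y+O(y^2),\quad\zeta=-1+O(y).$$

Now (3.6) gives $\sigma=\zeta+O(y^2)$ and $z^+=O(y^2)$. The new first coordinate is $\nu(1-(1+2\xi))+O(y^2)$, and the new second coordinate is $-\beta\sigma=\kappa^2y+O(y^2)$. □

## 4. Global Convergence under Hölder Consistency.

In the example, $d_{2k}$ does not tend to zero although $t_{2k}$ does. We now show that any Hölder rate excludes regular nonstationary accumulation points. Let $M\ge1$ and $0<\gamma\le1$. We use the following hypotheses:

H.1) $|f(x_k)|$, $\|\nabla f(x_k)\|_2$, $t_k$ and $\|B_k\|_2$ are at most $M$,

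H.2) $d_k\le Mt_k^\gamma$.

These hypotheses do not bound the penalty parameter, but they bound the total effect of its increases.

LEMMA 4.1. *Assume H.1 and H.2 for $k\le N$. If a trial step of such an iteration has $\mu>\mu_{k-1}$, then $q(s)>0$ and $\mu\le Ct_k^{\gamma-1}$. Moreover, with $C$ independent of $N$,*

$$\sum_{k<N}|Pred_k|\le C.\tag{4.1}$$

*Proof.* Since $\mu_{k-1}\ge\rho$, an increase requires $\bar\mu>0$, and hence $q(s)>0$ and $t_k>0$. By (2.2) with $\varepsilon=0$, we then have $\mu\le2C_0d_k/t_k+2\rho\le Ct_k^{\gamma-1}$.

Fix $j\ge0$, and consider the iterations with $\mu_k>\mu_{k-1}$ and $2^{-j-1}M<t_k\le2^{-j}M$. Their increments add up to at most the last of these $\mu_k$, which is at most $C2^{j(1-\gamma)}$. Therefore

$$\sum_{k<N}(\mu_k-\mu_{k-1})t_k\le C\sum_{j\ge0}2^{-j\gamma}\le C.$$

The numbers $\Phi_k=f(x_k)+\mu_{k-1}t_k$ satisfy

$$\Phi_{k+1}-\Phi_k=Ared_k+(\mu_k-\mu_{k-1})t_k .$$

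Since $Ared_k\le-c_1|Pred_k|$, $\Phi_0\le(1+\rho)M$ and $\Phi_N\ge-M$, summation gives (4.1). □

The next proof adapts the summability argument of Thomas (1975)[15] for unconstrained problems.

THEOREM 4.1. *Suppose that the algorithm generates an infinite sequence, that $\{x_k\}$ and $\{B_k\}$ are bounded, and that H.2 holds for all $k$. Then every regular accumulation point is a KKT point.*

*Proof.* Hypothesis H.1 holds after enlarging $M$. Suppose that $x_*$ is a regular accumulation point that is not a KKT point. In this proof the constants may depend on the problem and on $x_*$.

The function $\chi$ is continuous near $x_*$. Hence there are $\varepsilon>0$ and a ball $V$ about $x_*$ such that $d(x)\le C\|h(x)\|$ on $V$, and either $\|h\|\ge\varepsilon$ on $V$ or $\chi\ge\varepsilon$ on $V$. We claim that every trial step from $x_k\in V$ satisfies

$$|Pred|\ge c\min(\delta,1).\tag{4.2}$$

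In the first case this follows from (2.1), because $\alpha\ge c\min(\delta,1)$. In the second case, (2.2) and (2.1) give

$$c\min(\delta,1)\le C\alpha t_k+|q(s)|\le C|Pred| .$$

By (4.1) and (4.2), the sum of $\delta_k$ over the indices with $x_k\in V$ is finite. Since $x_*$ is an accumulation point, the iterates eventually remain in $V$ and converge to $x_*$, and $\delta_k\to0$. On $V$, inequality (2.2) bounds $\bar\mu$. So all trial values of $\mu$ are bounded.

For large $k$ we have $\delta_k<\Delta_{min}$. Iteration $k$ has therefore rejected a step $s\neq0$ with $\|s\|_p\le\delta_k/c_3\to0$. For this step, continuous differentiability gives $Ared-Pred=o(\|s\|_p)$, while (4.2) gives $|Pred|\ge c\|s\|_p$. The step should have been accepted, which is a contradiction. □

COROLLARY 4.1. *Let $m=1$, let $h$ be real analytic, and let the linearized constraint be consistent at every point. If $\{x_k\}$ and $\{B_k\}$ are bounded, then every regular accumulation point is a KKT point.*

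*Proof.* Where $h\ne0$, consistency gives $\nabla h\ne0$ and $d\le C|h|/\|\nabla h\|_2$. By the gradient inequality of Łojasiewicz (1965)[10], each zero of $h$ has a neighborhood on which $|h|^{1-\gamma}\le C\|\nabla h\|_2$, for some $C$ and some $\gamma\in(0,1)$. A finite covering of the closure of $\{x_k\}$ gives H.2. □

Since $m<n$, the dimensions $m=2$ and $n=3$ in Theorem 3.1 are the smallest possible for analytic constraints.

## 5. Worst-Case Complexity.

We now count the iterations needed to reach an $\varepsilon$-KKT point. We add the hypothesis

H.3) $\nabla f$ and $\nabla h$ are Lipschitz with constant $M$ on a convex set containing the iterates and the trial points.

THEOREM 5.1. *Let $1/2<\gamma\le1$ and $0<\varepsilon\le1$. Assume H.1–H.3 for $k\le N$. If none of $x_0,\dots,x_{N-1}$ is an $\varepsilon$-KKT point, then*

$$N\le C\,\varepsilon^{-2\gamma/(2\gamma-1)}.$$

*Proof.* Put $\theta=\varepsilon^{2/(2\gamma-1)}$. Then $\theta\le\varepsilon^2$ and $\varepsilon^2\theta^{1-\gamma}=\theta^\gamma$. By (4.1), it suffices to prove that $|Pred_k|\ge c\theta^\gamma$ for every $k<N$.

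By H.1, H.3 and $\mu\ge\rho$, we have $Ared-Pred\le C\mu\|s\|_p^2$. So a rejected step satisfies

$$|Pred|\le C\mu\|s\|_p^2 .\tag{5.1}$$

First we show that every trial has

$$\delta\ge c\sqrt{t_k}\qquad\text{and}\qquad\alpha\ge c.\tag{5.2}$$

This is clear if $t_k=0$. Otherwise $d_k\le C\sqrt{t_k}$, and so $\alpha\ge c\min(1,\delta/\sqrt{t_k})$. The first radius is at least $\Delta_{min}$. For a rejected step, (2.1) and (5.1) give

$$\min\big(t_k,\|s\|_p\sqrt{t_k}\big)\le C\alpha t_k\le C\|s\|_p^2 .$$

Thus $\|s\|_p\ge c\sqrt{t_k}$. The next radius is at least $c_3\|s\|_p$, and (5.2) follows.

Next we show that

$$\mu_k\le C\theta^{\gamma-1}\qquad(-1\le k<N).\tag{5.3}$$

By Lemma 4.1, it is enough to show that an increase requires $t_k\ge c\theta$. This holds if $t_k\ge\varepsilon^2$. If $t_k<\varepsilon^2$, then $\chi(x_k)>\varepsilon$. An increase requires $q(s_k)>0$, so (2.2), (5.2) and H.2 give $\varepsilon\sqrt{t_k}\le Ct_k^\gamma$ with $t_k>0$. Again $t_k\ge c\theta$.

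Finally we bound $|Pred_k|$. If $t_k>\varepsilon$, then (2.1) and (5.2) give $|Pred_k|\ge c\varepsilon\ge c\theta^\gamma$. Otherwise $\chi(x_k)>\varepsilon$. Put $r=a\varepsilon/\mu_{k-1}$, where $a\le\rho\min(1,\Delta_{min})$ is a small positive constant. Then $r\le\min(\varepsilon,\Delta_{min})$. There are two cases.

Suppose that $C_0d_k\le\frac12c_0\varepsilon r$. By (2.2), a trial with $\delta\ge r$ has $q(s)\le-\frac12c_0\varepsilon\min(\delta,\varepsilon)$, and hence $\mu=\mu_{k-1}$. If it is rejected, then (2.1) and (5.1) give

$$\varepsilon\min(\|s\|_p,\varepsilon)\le C\mu_{k-1}\|s\|_p^2 .$$

Therefore $\|s\|_p\ge c\varepsilon/\mu_{k-1}$, with $c$ independent of $a$. For small $a$, the next radius is again at least $r$. By induction $\delta_k\ge r$, and (2.1) and (5.3) give $|Pred_k|\ge c\varepsilon^2/\mu_{k-1}\ge c\theta^\gamma$.

In the remaining case $\mu_{k-1}d_k\ge c\varepsilon^2$. Then H.2 and (5.3) give $t_k\ge c\theta$. By (2.1) and (5.2),

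$$|Pred_k|\ge c\mu_{k-1}t_k\ge c\varepsilon^2\,\frac{t_k}{d_k}\ge c\varepsilon^2t_k^{1-\gamma}\ge c\theta^\gamma.\qquad\square$$

The next theorem shows that neither the exponent nor the restriction $\gamma>1/2$ can be improved. The problem is chosen before the matrices $B_k$ and the radii.

THEOREM 5.2. *Fix the constants of the algorithm, norms on $\mathbb R^4$ and $\mathbb R^3$, and a number $M_B>0$. There exist $M$ and $\varepsilon_0>0$ with the following property. Let $0<\gamma\le1$ and $0<\varepsilon\le\varepsilon_0$. Let $N$ be a positive integer, arbitrary if $\gamma\le1/2$, and satisfying*

$$N\le\varepsilon^{-2\gamma/(2\gamma-1)}\quad\text{if }\gamma>1/2 .$$

*Then there are a $C^\infty$ problem with $n=4$, $m=3$ and bounded objective, and a starting point, such that*

*i) the linearized constraints are consistent everywhere, and $d(x)\le M\|h(x)\|^\gamma$ whenever $\|h(x)\|\le1$;*

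*ii) every point $x$ is within distance $M\|h(x)\|$ of the feasible set;*

*iii) every run with $\|B_k\|_2\le M_B$ satisfies H.1–H.3 and $\chi(x_k)>\varepsilon$ for all $k\le N$.*

The construction combines a long shallow slope, as in Cartis, Gould, and Toint (2010)[4], with the rejection of steps along curved constraints described by Maratos (1978)[11]. Two constraints define a helix. A third, redundant on the feasible set, makes every linearized return to feasibility cost an increase of $f$. This raises the penalty parameter, which shortens the steps, which raises the penalty parameter again.

Identify $\mathbb R^2$ with $\mathbb C$, and write $x=(\xi,y,w)\in\mathbb R\times\mathbb C\times\mathbb R$. For a large constant $K$, put

$$\theta=\frac1K\min\big(\varepsilon^2,(\varepsilon N)^{-2}\big),\qquad u=e^{-i\xi}y-1,\qquad \ell=\operatorname{Re}u,$$

$$\Psi(\ell)=2K\varepsilon(\ell^2+\theta^2)^{1/4},\qquad\psi(\ell)=\ell\,\Psi'(\ell)=\frac{K\varepsilon\,\ell^2}{(\ell^2+\theta^2)^{3/4}}\le K\varepsilon\sqrt{|\ell|}.$$

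Consider the problem and starting point

$$f(x)=-2\varepsilon\xi-w,\qquad h(x)=\big(u,\ \eta\,\ell\arctan(w-\Psi(\ell))\big),\qquad x_0=(0,1+\varepsilon^2,0).\tag{5.4}$$

The objective will be truncated at the end of the proof.

Choose $R$ so that the convex set $\Omega=\{|y|\le R\}$ contains all points within distance $\Delta_0$ of $\{|y|\le2\}$ in the trust-region norm. The second derivatives of $\ell\arctan(w-\Psi(\ell))$ are bounded on $\Omega$. Choose $\eta\in(0,1]$ so small that the Hessian of the last component of $h$ has norm at most one there.

In the rest of this section, $c$ and $C$ depend only on the data fixed in the first sentence of Theorem 5.2. We take $K$ large in terms of those data, and then $\varepsilon_0$ small in terms of $K$. Observe that

$$\|h(x)\|\asymp|u|\quad\text{for all }x,\qquad t_0\asymp\varepsilon^2,\qquad\theta\le t_0 .\tag{5.5}$$

The first two linearized constraints say that the differential of $u$ along $s$ equals $-u$. Given these, the third reduces to $\ell\,(s_w+\psi(\ell))=0$. Hence all the steps

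$$s=v+\sigma T,\qquad v=(0,-e^{i\xi}u,-\psi(\ell)),\qquad T=(1,iy,0),\qquad\sigma\in\mathbb R,\tag{5.6}$$

satisfy the linearized constraints, and there are no others when $\ell\ne0$.

We write $u_k$, $\ell_k$ and $\psi_k$ for values at $x_k$. The following lemma describes one iteration. Its proof follows that of the theorem.

LEMMA 5.1. *For problem (5.4), assume that $\|B_k\|_2\le M_B$ and*

$$\Delta_k\le\Delta_0,\qquad0<t_k\le t_0,\qquad\ell_k\ge|u_k|/2.\tag{5.7}$$

*Then $\chi(x_k)>\varepsilon$, every trial has $\delta\ge c\sqrt{t_k}$ and $\alpha=1$, and a step of the form (5.6), with $\sigma=\sigma_k$, is accepted. It satisfies*

$$\|s_k\|_p^2\asymp\sigma_k^2\asymp t_{k+1}\ge ct_k,\tag{5.8}$$

$$t_{k+1}\le\Big(1-\frac{c_1}{2}\Big)t_k+\frac{2\varepsilon\sigma_k-\psi_k}{\mu_k}.\tag{5.9}$$

*If $t_{k+1}\le t_0$, then (5.7) also holds with $k+1$ in place of $k$.*

*Proof of Theorem 5.2.* By (5.6), $d(x)\le C(|u|+\psi(\ell))$. For $\gamma\le1/2$, property i) follows from $\psi(\ell)\le K\sqrt{|\ell|}$ and (5.5). For $\gamma>1/2$, the bound on $N$ gives $\theta\ge\varepsilon^{2/(2\gamma-1)}/K$. Since $(\ell^2+\theta^2)^{3/4}\ge|\ell|^{2-\gamma}\theta^{\gamma-1/2}$, we obtain

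$$\psi(\ell)\le K\varepsilon\,\theta^{1/2-\gamma}|\ell|^\gamma\le K^{3/2}|\ell|^\gamma ,$$

and i) follows again. Replacing $y$ by $e^{i\xi}$ makes $x$ feasible and moves it by $|u|$. This proves ii).

Condition (5.7) holds for $k=0$. We follow the run through two phases. In each we prove $t_{k+1}\le t_0$, so that Lemma 5.1 applies at every iteration by induction. From (5.8) and (5.9), we have $c\sigma_k^2\le t_k+2\varepsilon|\sigma_k|/\mu_k$, and hence

$$|\sigma_k|\le C\big(\sqrt{t_k}+\varepsilon/\mu_{k-1}\big).\tag{5.10}$$

*First phase.* By (5.5), there is a constant $A$, independent of $K$, such that

$$\varepsilon/\mu_{k-1}\le A\sqrt{t_k}\tag{5.11}$$

holds for $k=0$. Suppose that (5.7) and (5.11) hold at iteration $k$, and that $t_k\ge\theta$. Then $|\sigma_k|\le C\sqrt{t_k}$ by (5.10). Also $\ell_k\asymp t_k\ge\theta$, so $\psi_k\ge cK\varepsilon\sqrt{t_k}$. Since $\sqrt{t_k}\le C\varepsilon$, for large $K$ we obtain

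$$2\varepsilon|\sigma_k|+\tfrac12|s_k^TB_ks_k|\le C\varepsilon\sqrt{t_k}\le\tfrac12\psi_k .$$

Consequently $q(s_k)=\psi_k-2\varepsilon\sigma_k+\frac12s_k^TB_ks_k\ge\frac12\psi_k$. STEP 3 and (5.9) now give

$$\mu_k\ge\frac{\psi_k}{t_k}\ge\frac{cK\varepsilon}{\sqrt{t_k}},\qquad t_{k+1}\le\Big(1-\frac{c_1}2\Big)t_k .\tag{5.12}$$

Together with (5.8), this implies

$$\varepsilon/\mu_k\le C\sqrt{t_{k+1}}/K.\tag{5.13}$$

So (5.11) holds at iteration $k+1$ if $K$ is large. The argument repeats until the first index $j\ge1$ with $t_j<\theta$.

*Second phase.* By (5.13) with $k=j-1$, and the monotonicity of the penalty parameter, $\varepsilon/\mu_k\le C\sqrt\theta/K$ for all $k\ge j$. Suppose that $k\ge j$ and $t_k<\theta$. Then (5.8) and (5.9) give

$$t_{k+1}\le\Big(1-\frac{c_1}2\Big)\theta+\frac CK\sqrt{\theta\,t_{k+1}} .$$

If $C/K<c_1/2$, this is impossible with $t_{k+1}\ge\theta$. Hence $t_k<\theta$ for all $k\ge j$.

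We have proved that (5.7) holds for all $k$. In particular $\chi(x_k)>\varepsilon$, and all trial points lie in $\Omega$. Moreover $t_k\le\max(\theta,(1-c_1/2)^kt_0)$. Therefore, for $k\le N$,

$$|f(x_k)|\le\sum_{l<N}\big(\psi_l+2\varepsilon|\sigma_l|\big)\le CK\varepsilon\big(\varepsilon+N\sqrt\theta\big)\le CK .$$

The same bound, with a larger $C$, holds at the trial points of these iterations.

Finally, replace $f$ by $F\circ f$, where $F$ is a smooth compactly supported function with $F(r)=r$ for $|r|\le K^2$. For large $K$ this changes none of these iterations. The new objective and its first two derivatives are bounded in terms of $K$ alone, and the second derivatives of $h$ on $\Omega$ are bounded by $C$. Hence H.1–H.3 hold with a constant $M$ independent of $\gamma$, $\varepsilon$ and $N$. □

*Proof of Lemma 5.1.* Since $\ell_k\ne0$, the null space of $\nabla h(x_k)^T$ is spanned by $T$. Also $|y_k|=1+O(\varepsilon^2)$. Thus

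$$\chi(x_k)=2\varepsilon/\sqrt{1+|y_k|^2}>\varepsilon .$$

Moreover,

$$d_k\le\|v\|_p\le CK\varepsilon\sqrt{t_k}.\tag{5.14}$$

For a trial with $\alpha=1$, the linearization of $u$ vanishes at $s$. So (5.5) gives $\|h(x_k+s)\|\le C\|s\|_p^2$, and hence $Ared-Pred\le C\mu\|s\|_p^2$. If this trial is rejected, then (2.1) gives $t_k\le C\|s\|_p^2$, and the next radius is at least $c\sqrt{t_k}$. The first radius also satisfies this bound. By (5.14), every such radius gives $\alpha=1$ when $\varepsilon_0$ is small. By induction, all trials have $\delta\ge c\sqrt{t_k}$ and $\alpha=1$. Each rejection multiplies the radius by at most $c_4$, so some trial is accepted.

By (2.3), $\|s_k\|_p\ge c\min(\delta_k,\varepsilon)\ge c\sqrt{t_k}$. In view of (5.14), it follows that

$$|\sigma_k|\asymp\|s_k\|_p,\qquad c\sqrt{t_k}\le|\sigma_k|\le C.$$

From (5.6) we compute

$$u_{k+1}=\big[e^{-i\sigma_k}(1+i\sigma_k)-1\big]+iu_k\sigma_ke^{-i\sigma_k}.\tag{5.15}$$

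The bracket equals $\frac12\sigma_k^2+O(|\sigma_k|^3)$, and its modulus is at least $\sqrt{1+\sigma_k^2}-1\ge c\sigma_k^2$. The last term has modulus at most $Ct_k|\sigma_k|\le C\varepsilon\sigma_k^2$. Together with (5.5), this proves (5.8).

By acceptance and (2.1),

$$\psi_k-2\varepsilon\sigma_k+\mu_k(t_{k+1}-t_k)=Ared_k\le-\tfrac12c_1\mu_kt_k,$$

which is (5.9).

If $t_{k+1}\le t_0$, then $\|s_k\|_p\le C\varepsilon$, so STEP 5 gives $\Delta_{k+1}\le\Delta_0$. Also (5.15) gives $u_{k+1}=\frac12\sigma_k^2(1+O(\varepsilon))$, and hence $\ell_{k+1}\ge|u_{k+1}|/2>0$. □

REMARK 5.1. In these runs $\|h(x_k)\|_2/\delta\le C\varepsilon$ at every trial. Thus the relaxation rule of [7], with $\omega_k\ge\omega>0$, also gives $\alpha=1$ when $\varepsilon_0$ is small in terms of $\omega$. Theorem 5.2 therefore holds for that rule.

REMARK 3.1 (on the example of Section 3). The same is true of Theorem 3.1. There $\delta\ge\Delta_{min}$ and $t_k\le t_0$, so it suffices to decrease $\bar y$.

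REMARK 5.2. Take $\theta=0$ and $\eta=1$ in (5.4). Then $h$ is still continuously differentiable, its linearizations are consistent everywhere, and the proof of Lemma 5.1 is unchanged. The first phase never ends. By (5.8) and (5.12), the iterates converge, while $\chi(x_k)>\varepsilon$ for all $k$. Thus, under the smoothness assumed in [7], a single problem keeps the KKT residual away from zero in every run with $\|B_k\|_2\le M_B$.

## 6. Concluding Remarks.

For the algorithm of Section 2, under the hypotheses stated above, the condition $d(x)=O(\|h(x)\|^\gamma)$ has two different thresholds. Stationarity of regular accumulation points is guaranteed for $\gamma>0$ and fails for $\gamma=0$. A uniform iteration bound exists exactly when $\gamma>1/2$, and its order is then $\varepsilon^{-2\gamma/(2\gamma-1)}$. The order $\varepsilon^{-2}$ of the regular case is recovered only at $\gamma=1$. By property ii) of Theorem 5.2, a global Lipschitz error bound for the constraints does not improve these complexity results.

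The two examples use little about the penalty rule. They need only that $\mu$ is nondecreasing, is at least $\rho$, and enforces $Pred\le-\vartheta\mu t_k$ on unrelaxed steps for a fixed $\vartheta>0$. Other values than $\vartheta=1/2$ change only the constants. Since $\alpha=1$ throughout, the trial steps in the Euclidean norm are also those of the composite-step scheme of Omojokun (1989)[12], with a least-norm normal step and an exact tangential step.

Our lower bounds concern these algorithms, not all algorithms for the problem class. They do not cover second-order corrections, or methods that damp the normal step in proportion to $\|\nabla h(x_k)h(x_k)\|$, such as that of Berahas, Curtis, O'Neill, and Robinson (2021)[2]. Nor do they cover a relaxation based on the exact smallest positive singular value. The cycle of Section 3 is tuned to $B_k=I$. We do not know whether a polynomial problem with a single nonregular point can produce such a cycle for SLP.

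## REFERENCES

[1] R. ANDREANI, J. M. MARTÍNEZ, L. T. SANTOS, and B. F. SVAITER, *On the behaviour of constrained optimization methods when Lagrange multipliers do not exist*, Optim. Methods Softw., 29 (2014), pp. 646-657.

[2] A. S. BERAHAS, F. E. CURTIS, M. J. O'NEILL, and D. P. ROBINSON, *A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians*, arXiv:2106.13015, 2021.

[3] J. V. BURKE, F. E. CURTIS, H. WANG, and J. WANG, *Inexact sequential quadratic optimization with penalty parameter updates within the QP solver*, SIAM J. Optim., 30 (2020); extended version, arXiv:1803.09224.

[4] C. CARTIS, N. I. M. GOULD, and Ph. L. TOINT, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833-2852.

[5] R. M. CHAMBERLAIN, *Some examples of cycling in variable metric methods for constrained minimization*, Math. Programming, 16 (1979), pp. 378-383.

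[6] F. E. CURTIS, M. J. O'NEILL, and D. P. ROBINSON, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, Math. Programming, 205 (2024); arXiv:2112.14799.

[7] M. EL HALLABI, *A global convergence theory for SLP and SQP trust-region algorithms*, Tech. Rep. CRPC-TR94371, Center for Research on Parallel Computation, Rice University, Houston, Texas, 1994.

[8] F. FACCHINEI, V. KUNGURTSEV, L. LAMPARIELLO, and G. SCUTARI, *Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity*, Math. Oper. Res., 46 (2021); arXiv:1709.03384.

[9] F. GOYENS and G. N. GRAPIGLIA, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134, 2026.

[10] S. ŁOJASIEWICZ, *Ensembles semi-analytiques*, Lecture notes, IHES, Bures-sur-Yvette, 1965.

[11] N. MARATOS, *Exact penalty function algorithms for finite dimensional and control optimization problems*, Ph.D. thesis, University of London, 1978.

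[12] E. O. OMOJOKUN, *Trust region algorithms for optimization with nonlinear equality and inequality constraints*, Ph.D. thesis, University of Colorado, Boulder, 1989.

[13] M. J. O'NEILL and A. TANG, *Complexity of an inexact stochastic SQP algorithm for equality constrained optimization*, arXiv:2604.14351, 2026.

[14] F. OZTOPRAK and R. BYRD, *A noise tolerant SQP algorithm for inequality constrained optimization*, arXiv:2604.14368, 2026.

[15] S. W. THOMAS, *Sequential estimation techniques for quasi-Newton algorithms*, Ph.D. thesis, Cornell University, 1975.

[16] A. VARDI, *A trust region algorithm for equality constrained minimization: convergence properties and implementation*, SIAM J. Numer. Anal., 22 (1985), pp. 575-591.

[17] A. WÄCHTER and L. T. BIEGLER, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Programming, 88 (2000).
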